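# CONVERGENCE OF SUCCESSIVE SUBSPACE CORRECTION BY A SINGLE TELESCOPING SUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of Xu's estimate
$$\|E_J\|_A^2\le 1-\frac{2-\omega_1}{K_0(1+K_1)^2}$$
for successive subspace correction, with the original constant. The setting is also the original one: a finite-dimensional symmetric positive definite problem, symmetric positive definite subspace solvers, and $\omega_1<2$. The partial sums of a stable decomposition are added to the errors of one sweep, and the increments of the squared norm are summed once. No estimate of the error in terms of the corrections is needed, and neither is the theory of the parallel method. Under the same assumptions, the construction also gives the Xu–Zikatanov identity, together with a minimizing decomposition.

**Key words.** Gauss–Seidel, multiplicative Schwarz method, space decomposition, subspace correction, Xu–Zikatanov identity

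**AMS subject classifications.** 65F10, 65N55

## 1. Introduction.

Consider the equation
$$Au=f, \tag{1.1}$$
in which the operator $A$ is symmetric positive definite (SPD) on a real inner product space $\mathcal V\ne\{0\}$ of finite dimension. Given subspaces with
$$\mathcal V=\mathcal V_1+\dots+\mathcal V_J,$$
an approximate solution can be corrected in all subspaces at once or in one after another. These are the *parallel* (PSC) and *successive* (SSC) subspace correction methods. Xu [13] derived convergence rates for Gauss–Seidel, multigrid and domain decomposition algorithms from two abstract theorems about them. The principal one, his Fundamental Theorem II, concerns the error operator $E_J$ of an SSC sweep. In terms of three parameters recalled in §2, it says that for $\omega_1<2$,
$$\|E_J\|_A^2\le 1-\frac1C,\qquad C=\frac{K_0(1+K_1)^2}{2-\omega_1}. \tag{1.2}$$

The direct proofs known to us have two halves. The easier half shows that large corrections remove much energy. The harder half shows that a large error forces large corrections. Other proofs go through a block triangular representation of the sweep or through the Xu–Zikatanov identity [14].

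Our observation is that the computation in the easier half proves the whole theorem, provided it is made for a different sequence:

(1) Take an initial error $w$ and an unrelated vector $v$, with a stable decomposition $v=\sum_i v_i$.

(2) Add $v_1+\dots+v_i$ to the $i$th error of the sweep.

(3) Sum the increments of the squared norm along the resulting sequence.

The outcome is
$$\|E_Jw+v\|_A^2\le\|w\|_A^2+C\|v\|_A^2\qquad\forall\,w,v\in\mathcal V, \tag{1.3}$$
and (1.2) follows by taking $v$ parallel to $E_Jw$.

Only the abstract theory is treated here, and the proofs use nothing beyond elementary linear algebra. Section 2 fixes the notation. Section 3 proves both fundamental theorems and compares the new argument with earlier ones. In §4, the same sequence yields the Xu–Zikatanov identity. Each of these sections closes with comments on its sources.

## 2. Preliminaries.

Write $(\cdot,\cdot)$ for the inner product of $\mathcal V$, and set $(v,w)_A=(Av,w)$ and $\|v\|_A=(v,v)_A^{1/2}$. The spectral radius is denoted by $\rho$, and the ratio of the largest to the smallest eigenvalue by $\kappa$. Sums without limits run from $1$ to $J$.

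**2.1. Subspace correction methods.** Let $Q_i$ be the $(\cdot,\cdot)$-orthogonal projection onto $\mathcal V_i$, and let $A_i=Q_iA|_{\mathcal V_i}$. The subspace solver $R_i$ is an SPD operator on $\mathcal V_i$. Put
$$T_i=R_iQ_iA,\qquad B=\sum_iR_iQ_i,$$
$$E_0=I,\qquad E_i=(I-T_i)E_{i-1}\quad(1\le i\le J).$$
Then $B$ is the PSC preconditioner, and $BA=\sum_iT_i$. An SSC sweep replaces an approximation $\tilde u$ by $\tilde u+R_iQ_i(f-A\tilde u)$ for $i=1,\dots,J$ in turn. If the initial error is $w$, the error after step $i$ is $E_iw$.

We give $\mathcal V_i$ the inner product and norm
$$[y,z]_i=(R_i^{-1}y,z),\qquad |y|_i=[y,y]_i^{1/2}.$$
The definition of $T_i$ then reads
$$[T_iw,y]_i=(w,y)_A\qquad\forall\,w\in\mathcal V,\ y\in\mathcal V_i. \tag{2.1}$$
In particular $(T_iw,w')_A=[T_iw,T_iw']_i$, so $T_i$ is self-adjoint for $(\cdot,\cdot)_A$.

**2.2. The three parameters.** The first parameter is $\omega_1=\max_i\rho(R_iA_i)$. On $\mathcal V_i$, the operator $R_iA_i$ is self-adjoint for $[\cdot,\cdot]_i$, with Rayleigh quotient $\|y\|_A^2/|y|_i^2$. Thus
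$$\|y\|_A^2\le\omega_1|y|_i^2\qquad\forall\,y\in\mathcal V_i. \tag{2.2}$$
The other two are positive constants $K_0$ and $K_1$ with the following properties.

1. Every $v\in\mathcal V$ can be written as $v=\sum_iv_i$, with $v_i\in\mathcal V_i$, in such a way that
$$\sum_i|v_i|_i^2\le K_0\|v\|_A^2. \tag{2.3}$$

2. Whenever $S\subset\{1,\dots,J\}^2$ and $y_i,z_i\in\mathcal V_i$,
$$\sum_{(i,j)\in S}(y_i,z_j)_A\le K_1\Big(\sum_i|y_i|_i^2\Big)^{1/2}\Big(\sum_j|z_j|_j^2\Big)^{1/2}. \tag{2.4}$$

Such constants always exist, since the dimension is finite.

*Bibliographic comments.* The framework is that of [13], which builds on Bramble, Pasciak, Wang, and Xu [1]. Conditions (2.3) and (2.4) are (4.2) and (4.3) of [13]. There the second is written for vectors of the form $T_iw$. The two formulations are equivalent, because $T_i$ maps $\mathcal V$ onto $\mathcal V_i$ and $|T_iw|_i^2=(T_iw,w)_A$.

## 3. Convergence theory.

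**3.1. The two fundamental theorems.** The theorem on PSC is included for completeness, with essentially its usual proof. It is not used afterwards.

THEOREM 3.1 (Fundamental Theorem I of [13]). *Under* (2.3) *and* (2.4), $\kappa(BA)\le K_0K_1$.

*Proof.* Let $BAv=\lambda v$ with $\|v\|_A=1$, and decompose $v$ as in (2.3). By (2.1), $\sum_i|T_iv|_i^2=\lambda$. Hence
$$1=\sum_i[T_iv,v_i]_i\le\sqrt{\lambda K_0},\qquad \lambda^2=\sum_{i,j}(T_iv,T_jv)_A\le K_1\lambda,$$
and so $K_0^{-1}\le\lambda\le K_1$. □

We turn to the main result.

THEOREM 3.2 (Fundamental Theorem II of [13]). *If* (2.3) *and* (2.4) *hold and* $\omega_1<2$, *then*
$$\|E_J\|_A^2\le1-\frac{2-\omega_1}{K_0(1+K_1)^2}.$$

*Proof.* Let $w,v\in\mathcal V$, decompose $v$ as in (2.3), and set
$$x_i=E_iw+v_1+\dots+v_i\qquad(0\le i\le J). \tag{3.1}$$
The increment $p_i=x_i-x_{i-1}=v_i-T_iE_{i-1}w$ lies in $\mathcal V_i$, so (2.1) gives $(E_{i-1}w,p_i)_A=[v_i-p_i,p_i]_i$. Expanding $\|x_{i-1}+p_i\|_A^2$, we therefore find
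$$\|x_i\|_A^2-\|x_{i-1}\|_A^2=\big(\|p_i\|_A^2-2|p_i|_i^2\big)+2[v_i,p_i]_i+2\sum_{j<i}(p_i,v_j)_A. \tag{3.2}$$
Sum over $i$, and bound the three terms by (2.2), the Cauchy–Schwarz inequality, and (2.4), respectively. With $\alpha=(\sum_i|p_i|_i^2)^{1/2}$ and $C$ as in (1.2), this and (2.3) give
$$\|E_Jw+v\|_A^2-\|w\|_A^2\le-(2-\omega_1)\alpha^2+2(1+K_1)\sqrt{K_0}\,\|v\|_A\,\alpha\le C\|v\|_A^2,$$
the last expression being the maximum of the quadratic in $\alpha$. This is (1.3).

Now let $r=\|E_J\|_A$, and choose $w$ of $A$-norm $r$ at which this operator norm is attained. Then $E_Jw=r^2z$ for some $z$ with $\|z\|_A=1$. For $v=z/C$, inequality (1.3) becomes
$$(r^2+1/C)^2\le r^2+1/C.$$
Hence $r^2+1/C\le1$. □

*Remark 3.1.* The mechanism is easiest to see for exact solvers, when $T_i$ is the $A$-orthogonal projection $P_i$ onto $\mathcal V_i$. The vectors $x_i$ and $x_{i-1}$ have the same component orthogonal to $\mathcal V_i$, and $P_iE_iw=0$. By the Pythagorean theorem,
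$$\|x_i\|_A^2\le\|x_{i-1}\|_A^2+\|P_i(v_1+\dots+v_i)\|_A^2.$$
The last term does not involve $w$. This is why nothing has to be known about the size of the corrections.

*Remark 3.2.* In [13], the condition $\omega_1<2$ appears in the discussion after the theorem and not in its statement. For $\omega_1=2$ the asserted bound is $\|E_J\|_A\le1$, which follows from (3.2) with all $v_i=0$. For $\omega_1>2$ the bound can fail. Indeed, take $\mathcal V=\mathbb R$, $J=1$, $A=1$ and $R_1=3$. Then $\omega_1=K_1=3$ and $K_0=1/3$, and the bound would read $4\le19/16$.

**3.2. Comparison with earlier proofs.** Let $D=\sum_i|T_iE_{i-1}w|_i^2$ be the total size of the corrections. The proof in [13] combines three separately established estimates:

(a) $(2-\omega_1)D\le\|w\|_A^2-\|E_Jw\|_A^2$, by summing the energy decrements;

(b) $\|w\|_A^2\le K_0(BAw,w)_A$, from the theory of PSC;

(c) $(BAw,w)_A\le(1+K_1)^2D$, by expanding each $w-E_{i-1}w$ in the earlier corrections.

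The shortest earlier arrangement that we know merges (b) and (c) by testing an error against its own stable decomposition. This is the approach of Tai and Xu [12]; Chen [4, §4] gives it for quadratic energies and exact solvers. It still needs two identities, one to bound $D$ from above and one to bound it from below.

The proof above has the single identity (3.2), which is the computation behind (a) with the $v_i$ carried along. The lower bound for $D$ is replaced by the substitution $v=z/C$. The two approaches are algebraically related: after summation, the terms of (3.2) that are bilinear in $w$ and $v$ form the identity used in the merged argument. The saving is that these terms need not be isolated, derived, or estimated on their own.

*Bibliographic comments.* Both theorems are due to Xu [13]. The lower eigenvalue bound in Theorem 3.1 goes back to Lions [8]. Yserentant [15] surveys the classical theory, and Griebel and Oswald [6] develop it through block matrices.

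Differences between corrections and components of a decomposition, such as our $p_i$, also occur in Park's analysis of composite problems [9, §3.2]. There the energy decrease and the remaining error are still computed separately. The sequence (3.1) can be regarded as a sweep driven by disturbances. Bounding the energy of such a recursion by that of its disturbances is a familiar idea in adaptive filtering; see Hassibi, Sayed, and Kailath [7]. What we believe to be new is the derivation of (1.2) from (1.3) by means of (3.1).

## 4. The case of equality.

Nothing is lost in passing to the sequence (3.1). If its energy increments are evaluated exactly, the norm of $E_J$ is obtained exactly.

Assume $\omega_1<2$, and let $\bar R_i=2R_i-R_iA_iR_i$ be the symmetrized solver. Applying (2.2) to $R_iy$ shows that $(\bar R_iy,y)\ge(2-\omega_1)(R_iy,y)$, so $\bar R_i$ is SPD. Put
$$N_i(y)=(\bar R_i^{-1}y,y),\qquad y\in\mathcal V_i.$$
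The adjoint of $E_J$ for $(\cdot,\cdot)_A$ is $E_J^*=(I-T_1)\cdots(I-T_J)$. By Theorem 3.2, $I-E_JE_J^*$ is invertible.

THEOREM 4.1 (Xu–Zikatanov identity). *Suppose that the $R_i$ are* SPD *and* $\omega_1<2$. *For every* $v\in\mathcal V$,
$$\big((I-E_JE_J^*)^{-1}v,v\big)_A=\min_{\substack{v_i\in\mathcal V_i\\ \sum_iv_i=v}}\ \sum_iN_i\Big(v_i+T_i\sum_{j<i}v_j\Big). \tag{4.1}$$
*Consequently* $\|E_J\|_A^2=1-1/c$, *where $c$ is the maximum of the right-hand side over* $\|v\|_A=1$.

*Proof.* Let $z=(I-E_JE_J^*)^{-1}v$ and $w=E_J^*z$. For any decomposition of $v$, define $x_i$ by (3.1) and let $p_i=x_i-x_{i-1}$. Then $x_0=w$ and $x_J=z$. The defects of this sequence as a forward and as a backward sweep are
$$g_i=x_i-(I-T_i)x_{i-1}=v_i+T_i\sum_{j<i}v_j,\qquad h_i=(I-T_i)x_i-x_{i-1}.$$
Both lie in $\mathcal V_i$, and
$$g_i+h_i=(2I-T_i)p_i=\bar R_iR_i^{-1}p_i,\qquad g_i-h_i=T_i(x_i+x_{i-1}).$$
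Factoring a difference of squares and using (2.1), we get
$$N_i(g_i)-N_i(h_i)=[p_i,T_i(x_i+x_{i-1})]_i=\|x_i\|_A^2-\|x_{i-1}\|_A^2. \tag{4.2}$$
Since $\|z\|_A^2-\|w\|_A^2=(z,v)_A$, summation yields
$$\sum_iN_i(g_i)=(z,v)_A+\sum_iN_i(h_i).$$

To prove (4.1), it remains to find a decomposition for which every $h_i$ vanishes. Set $y_J=z$ and $y_{i-1}=(I-T_i)y_i$, so that $y_0=w$, and take
$$v_i=T_i(y_i+E_{i-1}w)\in\mathcal V_i.$$
For these $v_i$, the sequence (3.1) starts at $y_0$ and has increments $T_iy_i=y_i-y_{i-1}$. Thus $x_i=y_i$ for all $i$. It follows that $h_i=0$ and that $\sum_iv_i=z-E_Jw=v$.

Finally, the largest eigenvalue of $(I-E_JE_J^*)^{-1}$ is $(1-\|E_J\|_A^2)^{-1}$, which gives the last assertion. □

*Remark 4.1.* The identity is commonly written with a sum over $j>i$. That form follows by numbering the subspaces backwards, which exchanges $E_J$ with $E_J^*$ and preserves the norm.

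*Bibliographic comments.* The identity is due to Xu and Zikatanov [14], who also allow infinite dimension and nonsymmetric solvers. For other derivations, see Cho, Xu, and Zikatanov [5] and Park [9]. Brenner [2] obtains it from the additive Schwarz theory. Chen [3] and Park and Xu [10] obtain it from an iteration on a product space and the auxiliary space lemma. No novelty is claimed for the statement of Theorem 4.1. Equation (4.2) is akin to the energy conservation relations for adaptive filters of Sayed and Rupp [11].
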